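# A SHORT PROOF OF THE RELATION BETWEEN THE $\mathcal U$-HESSIAN AND THE MOREAU-YOSIDA REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemaréchal, Oustry and Sagastizábal related the $\mathcal U$-Hessian of a finite convex function on $\mathbb R^n$ to the Hessian, along $\mathcal U$, of its Moreau-Yosida regularization. Their theorem assumes that the minimizers defining the $\mathcal U$-Lagrangian can be chosen tangent to $\mathcal U$. Its converse part also assumes a quadratic upper bound on the function. We give a short, self-contained proof of the whole theorem, in which the upper bound is needed only for the $\mathcal U$-Lagrangian. The proof compares two proximal mappings, and uses no auxiliary regularization, conjugacy or epi-convergence.

*2020 Mathematics Subject Classification.* 49J52, 26B25, 90C25.

*Key words and phrases.* Convex function, $\mathcal U$-Lagrangian, generalized Hessian, proximal mapping.

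## 1. Introduction

The subject of this note is the link between two second-order descriptions of a nonsmooth convex function $f$. One is the $\mathcal U$-Hessian $H$ introduced in [6]. The other is the Hessian $B$ of the Moreau-Yosida regularization of $f$, restricted to directions in $\mathcal U$.

The final theorem of [6], Theorem 5.3, says the following under a tangency assumption. If $H$ exists, then so does $B$, and $B=I-(I+H)^{-1}$. If $B$ exists and $f$ satisfies a quadratic upper bound, then $H$ exists. The proof there introduces a partial regularization of $f$, compares it with the $\mathcal U$-Lagrangian, and computes its own Moreau-Yosida regularization. It then calls on two results of [7] to transfer the upper bound, and on Theorems 3.1 and 3.14 of [8] to transfer the Hessians.

All of this can be replaced by two observations.

- A proximal point of the $\mathcal U$-Lagrangian lifts exactly to a proximal point of $f$. Under the tangency assumption, nonexpansiveness then shows that the two proximal mappings have the same first-order behaviour in $\mathcal U$.
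- The derivative of a proximal mapping at a minimizer is found by completing a square. Under a quadratic upper bound this derivative is invertible, and the Hessian can be recovered from it.

The second observation is known in substance. It corresponds to the two theorems of [8] just quoted; see also [4], and [14] for a general theory based on epi-derivatives. Studying a subdifferential through its resolvent is an idea that goes back to Minty [12]. It is used in [15] and in the proof of Alexandrov's theorem in [2]. As for the first observation, the lifting restates part of Theorem 3.3 in [6]. Proximal points are related to the minimizers defining the $\mathcal U$-Lagrangian in [10] and [11], and proximal steps on a partial infimum appear in [9]. Our contribution is to use the lifting, together with nonexpansiveness, as a proof of the theorem. No result from these papers is assumed.

We set up the problem in §2, prove the two observations in §3, and deduce the theorem in §4.

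We write $x_{\mathcal S}$ for the orthogonal projection of $x$ onto a subspace $\mathcal S$, and $I$ for the identity. Estimates $o(\cdot)$ are taken at the origin, and are uniform in any subgradient they involve. We use the following textbook facts, where $\varphi$ is a finite convex function on a Euclidean space.

**(F1)** ([13]) The function $y\mapsto\varphi(y)+\frac12\|x-y\|^2$ has a unique minimizer $\operatorname{prox}_\varphi(x)$, and
$$y=\operatorname{prox}_\varphi(x)\iff x-y\in\partial\varphi(y).$$
The mapping $\operatorname{prox}_\varphi$ is nonexpansive. The minimal value is differentiable in $x$, with gradient $x-\operatorname{prox}_\varphi(x)$.

**(F2)** ([5, Chapter VI]) We have $\varphi'(x;h)=\max_{s\in\partial\varphi(x)}\langle s,h\rangle$ and $\varphi(x+h)=\varphi(x)+\varphi'(x;h)+o(\|h\|)$. For any choice of $s_t\in\partial\varphi(x+th)$,
$$\varphi(x+h)-\varphi(x)=\int_0^1\langle s_t,h\rangle\,dt .$$

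**(F3)** ([3, §8.12]) If a gradient mapping is differentiable at a point, its derivative there is symmetric.

Our standing assumption is
$$f:\mathbb R^n\to\mathbb R\ \text{ is convex},\qquad \bar p\in\mathbb R^n,\qquad \bar g\in\partial f(\bar p).\tag{1.1}$$

## 2. The $\mathcal U$-Lagrangian

**2.1. Definitions and assumptions.** Let $\mathcal V$ be the linear span of $\partial f(\bar p)-\bar g$, and let $\mathcal U:=\mathcal V^\perp$. The *$\mathcal U$-Lagrangian* is
$$L(u):=\inf_{v\in\mathcal V}\{f(\bar p+u+v)-\langle\bar g,v\rangle\},\qquad u\in\mathcal U .$$
The set of those $v$ that attain the infimum is denoted by $W(u)$.

**Definition 2.1.** A symmetric positive semidefinite operator $H$ on $\mathcal U$ is the *$\mathcal U$-Hessian* of $f$ at $\bar p$, written $\mathrm H_{\mathcal U}f(\bar p)$, if
$$L(u)=f(\bar p)+\langle\bar g,u\rangle+\tfrac12\langle Hu,u\rangle+o(\|u\|^2).\qquad\square$$

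The Moreau-Yosida regularization of $f$ and its restriction along $\mathcal U$ are
$$F(x):=\min_{y\in\mathbb R^n}\{f(y)+\tfrac12\|x-y\|^2\},\qquad F_{\mathcal U}(d):=F(\bar p+\bar g+d)\quad(d\in\mathcal U).$$
By $\nabla^2F_{\mathcal U}(0)$ we mean the derivative of $\nabla F_{\mathcal U}$ at $0$.

Theorem 5.3 of [6] assumes the tangency condition
$$\text{for small }u\in\mathcal U\text{ there is }w(u)\in W(u)\text{ with }\|w(u)\|=o(\|u\|).\tag{T}$$
Its converse part also assumes that, for some $C>0$,
$$f(\bar p+h)\le f(\bar p)+f'(\bar p;h)+\tfrac C2\|h\|^2\quad\text{for small }h\in\mathbb R^n.\tag{Q}$$
(In [6] this assumption is also given in the form $\partial f(\bar p+h)\subset\partial f(\bar p)+B(0,C\|h\|)$, which implies (Q) by (F2).) Instead of (Q), we shall only need that, for some $C>0$,
$$L(u)\le f(\bar p)+\langle\bar g,u\rangle+\tfrac C2\|u\|^2\quad\text{for small }u\in\mathcal U.\tag{G}$$

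**2.2. Normalization and first properties.** Replace $f$ by $y\mapsto f(\bar p+y)-f(\bar p)-\langle\bar g,y\rangle$, and $(\bar p,\bar g)$ by $(0,0)$. This leaves $\mathcal U$, $\mathcal V$ and $W$ unchanged. It subtracts $f(\bar p)+\langle\bar g,u\rangle$ from $L(u)$, and $f(\bar p)+\langle\bar g,d\rangle+\frac12\|\bar g\|^2$ from $F_{\mathcal U}(d)$. The two Hessians and the three conditions above are therefore unaffected. In §2.2, in §3 and in all proofs we may thus assume
$$\bar p=0,\qquad\bar g=0,\qquad f\ge f(0)=0.\tag{2.1}$$

**Proposition 2.2.** *Assume* (1.1) *and* (2.1).

(i) *The function $L$ is finite and convex, and $0\le L(u)\le f(u)=o(\|u\|)$ for $u\in\mathcal U$. In particular, $L(0)=0$ and $\nabla L(0)=0$.*

(ii) *Condition* (Q) *implies* (G).

(iii) *If $\bar g\in\operatorname{ri}\partial f(\bar p)$, then* (T) *holds.*

*Proof.* The bounds $0\le L(u)\le f(u)$ come from $f\ge0$ and the choice $v=0$. A finite partial infimum of a convex function is convex. Since $\partial f(0)\subset\mathcal V$, (F2) gives $f'(0;u)=0$ and $f(u)=o(\|u\|)$ on $\mathcal U$. This proves (i) and (ii).

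In case (iii), $\partial f(0)$ contains all vectors of $\mathcal V$ of norm at most some $\eta>0$. Hence $f(u+v)\ge\eta\|v\|$. It follows that $W(u)$ is nonempty, and that each $w\in W(u)$ satisfies $\eta\|w\|\le L(u)=o(\|u\|)$. $\square$

## 3. Proximal points

**3.1. Lifting from $\mathcal U$.** Set $p:=\operatorname{prox}_f$ on $\mathbb R^n$ and $q:=\operatorname{prox}_L$ on $\mathcal U$. Both mappings are nonexpansive and vanish at $0$. The next lemma is the only place where $f$ and $L$ are compared beyond Proposition 2.2.

**Lemma 3.1.** *Assume* (1.1) *and* (2.1). *If $d\in\mathcal U$, $u=q(d)$ and $w\in W(u)$, then*
$$p(d+w)=u+w.\tag{3.1}$$
*Consequently, under* (T),
$$\nabla F_{\mathcal U}(d)=d-q(d)+o(\|d\|).\tag{3.2}$$

*Proof.* For every $y\in\mathbb R^n$,
$$f(y)+\tfrac12\|d+w-y\|^2\ \ge\ L(y_{\mathcal U})+\tfrac12\|d-y_{\mathcal U}\|^2\ \ge\ L(u)+\tfrac12\|d-u\|^2 .$$
Both inequalities are equalities at $y=u+w$, which proves (3.1).

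Now take $d$ small and $w=w(u)$. Since $\|u\|\le\|d\|$, (T) gives $\|w\|=o(\|d\|)$. By (F1), $\nabla F_{\mathcal U}(d)=d-p(d)_{\mathcal U}$. By (3.1) and nonexpansiveness,
$$\|p(d)_{\mathcal U}-u\|\le\|p(d)-p(d+w)\|\le\|w\|=o(\|d\|).\qquad\square$$

**3.2. Differentiating a proximal mapping.** It remains to decide when $q$ is differentiable at $0$. This question involves only one convex function.

**Lemma 3.2.** *Let $\varphi$ be a finite convex function on a Euclidean space, with $\varphi\ge\varphi(0)=0$, and let $q=\operatorname{prox}_\varphi$.*

(i) *If $H$ is symmetric positive semidefinite and*
$$\varphi(u)=\tfrac12\langle Hu,u\rangle+o(\|u\|^2),\tag{3.3}$$
*then $q(d)=(I+H)^{-1}d+o(\|d\|)$.*

(ii) *Suppose that $q(d)=Pd+o(\|d\|)$ with $P$ symmetric, and that $\varphi(u)\le\frac C2\|u\|^2$ near $0$. Then $P$ is invertible, and $H:=P^{-1}-I$ is symmetric positive semidefinite and satisfies* (3.3). *Moreover,*
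$$s=Hu+o(\|u\|)\quad\text{for }s\in\partial\varphi(u).\tag{3.4}$$

*Proof.* (i) The points $u:=q(d)$ and $a:=(I+H)^{-1}d$ have norm at most $\|d\|$. The quadratic function $\theta(z):=\frac12\langle Hz,z\rangle+\frac12\|d-z\|^2$ has Hessian $I+H$ and is minimal at $a$. The point $u$ minimizes $\varphi+\frac12\|d-\cdot\|^2$, which differs from $\theta$ by $o(\|d\|^2)$ at both $u$ and $a$. Hence
$$\tfrac12\|u-a\|^2\le\theta(u)-\theta(a)\le o(\|d\|^2).$$

(ii) Let $u$ be small and $s\in\partial\varphi(u)$. For small $r>\|u\|$ and $\|h\|=r$,
$$\langle s,h\rangle\le\varphi(u+h)-\varphi(u)\le2Cr^2 .$$
Maximizing over $h$ and letting $r\downarrow\|u\|$, we get $\|s\|\le2C\|u\|$. By (F1), this means that
$$\|d\|\le(1+2C)\|q(d)\|\quad\text{whenever }q(d)\text{ is small.}\tag{3.5}$$
In particular, $\|d\|\le(1+2C)\|Pd\|+o(\|d\|)$ as $d\to0$. Thus $P$ has trivial kernel and is invertible.

Take again a small $u$ and $s\in\partial\varphi(u)$, and set $d:=u+s$. Then $q(d)=u$, and $d=O(\|u\|)$ by (3.5). So $u=P(u+s)+o(\|u\|)$, and applying $P^{-1}$ gives (3.4). Integrating (3.4) along $[0,u]$ by (F2) gives (3.3). Finally, $H$ is symmetric because $P$ is, and positive semidefinite because $\varphi\ge0$. $\square$

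## 4. The $\mathcal U$-Hessian and the regularized function

The following statement contains Theorem 5.3 of [6].

**Theorem 4.1.** *Assume* (1.1) *and* (T); *the latter holds whenever $\bar g\in\operatorname{ri}\partial f(\bar p)$.*

(i) *If $\mathrm H_{\mathcal U}f(\bar p)$ exists, then so does $\nabla^2F_{\mathcal U}(0)$, and*
$$\nabla^2F_{\mathcal U}(0)=I-\big(I+\mathrm H_{\mathcal U}f(\bar p)\big)^{-1}.$$

(ii) *Suppose that $\nabla^2F_{\mathcal U}(0)$ exists and that* (Q), *or merely* (G), *holds. Then $I-\nabla^2F_{\mathcal U}(0)$ is invertible, $\mathrm H_{\mathcal U}f(\bar p)$ exists, and*
$$\mathrm H_{\mathcal U}f(\bar p)=\big(I-\nabla^2F_{\mathcal U}(0)\big)^{-1}-I .$$

(iii) *Suppose that $\mathrm H_{\mathcal U}f(\bar p)$ exists. If $f$ is strongly convex, this operator is positive definite. Whenever it is positive definite,*
$$\mathrm H_{\mathcal U}f(\bar p)=\big(\nabla^2F_{\mathcal U}(0)^{-1}-I\big)^{-1}.$$

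*Proof.* Normalize as in (2.1). By (3.2), for any linear operator $P$ on $\mathcal U$,
$$\nabla^2F_{\mathcal U}(0)\text{ exists and equals }I-P\iff q(d)=Pd+o(\|d\|).$$
Such a $P$ is symmetric by (F3). In view of Proposition 2.2, statements (i) and (ii) are now the two parts of Lemma 3.2 with $\varphi=L$.

For (iii), write $H:=\mathrm H_{\mathcal U}f(\bar p)$. Strong convexity gives $f(y)\ge\frac c2\|y\|^2$ for some $c>0$. Then $L(u)\ge\frac c2\|u\|^2$, so $H$ is positive definite. For any positive definite $H$, (i) reads $\nabla^2F_{\mathcal U}(0)=H(I+H)^{-1}$. The inverse of this operator is $I+H^{-1}$, and the formula follows. $\square$

*Remark 4.2.* In [6], a generalized Hessian is defined either by an expansion of values, as in (3.3), or by an expansion of subgradients, as in (3.4). Their equivalence is classical (see, for instance, [1, Theorem 1.2]), but we have not assumed it. It follows from the above: (3.4) gives (3.3) by integration, and the two parts of Lemma 3.2, applied in turn, give the converse. This applies to $L$ and to $F_{\mathcal U}$, so Theorem 4.1 holds with either meaning for either Hessian. $\square$

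*Remark 4.3.* The existence of the $\mathcal U$-Hessian clearly implies (G). Under (T), therefore, $\mathrm H_{\mathcal U}f(\bar p)$ exists if and only if $\nabla^2F_{\mathcal U}(0)$ exists and (G) holds. Three examples with $\bar p=\bar g=0$ show the role of the assumptions.

- For $f(u,v)=u^2+|v|+|v|^{3/2}$, we have $L(u)=u^2$. Conditions (T) and (G) hold, but (Q) does not.
- For $f(u)=|u|^{3/2}$ on $\mathbb R$, we have $q(d)=O(d^2)$, so $\nabla^2F_{\mathcal U}(0)=1$. Here (T) holds, (G) fails, and there is no $\mathcal U$-Hessian.
- For $f(u,v)=v_++\frac12(u+v)_+^2$, where $t_+:=\max(t,0)$, we have $L\equiv0$ and $F_{\mathcal U}(d)=\frac16d_+^2$. Here (T) fails, and the $\mathcal U$-Hessian exists although $\nabla^2F_{\mathcal U}(0)$ does not. $\square$

## 5. Conclusion

The theorem of Lemaréchal, Oustry and Sagastizábal reduces to a statement about one mapping, the proximal mapping $q$ of the $\mathcal U$-Lagrangian. Each assumption is used for a single purpose.

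- Tangency makes the error in (3.2) negligible, so that $F_{\mathcal U}$ has a Hessian at $0$ exactly when $q$ is differentiable there.
- The quadratic upper bound gives (3.5), which allows the first-order expansion of $q$ to be inverted.

The formulae of Theorem 4.1 all express that the derivative of $q$ at $0$, when the $\mathcal U$-Hessian exists, is $(I+\mathrm H_{\mathcal U}f(\bar p))^{-1}$.
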